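# CacheXML: Provable Log-time Training and Prediction for Gaussian-Kernel Extreme Classifiers on Fixed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme multi-label learning (XML) aims for the accuracy of one classifier per label at a cost logarithmic in the number of labels $L$. This paper proves that both can be had for the likelihood used by SiameseXML, with the encoder held fixed. For $D$-dimensional points with at most $s$ relevant labels each, the randomized online learner CacheXML predicts and updates in expected time $(D+s)\log L\cdot\mathrm{poly}(1/\alpha)$ per point. On every sequence of $N$ points fixed in advance, its expected squared loss is at most $1+\alpha$ times that of the best 1-vs-all model with this likelihood, plus $2\alpha sN+O(L/\alpha)$. No margin, intrinsic dimension, weak learning or realizability assumption is needed, and no learner can improve the order of the last term. Label text replaces $L$ in that term by the sum of the label self-proximity parameters. Near-optimal precision@$k$ follows when the model is well specified. The results extend to all scale mixtures of Gaussian kernels. Lower bounds for bucketing schemes, and under the Orthogonal Vectors conjecture, show that the shape of the likelihood matters. The polynomial in $1/\alpha$ has large degree, so the contribution is theoretical.

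## 1. Introduction

**Overview**: A 1-vs-all model with $L$ labels takes $\Theta(DL)$ time to score one point. XML systems avoid this cost by training and predicting on a shortlist of labels. SiameseXML (Dahiya et al., 2021) builds its shortlists with nearest neighbor graphs. It reports $O(ND\log L)$ time for classifier training, and $O(D\log L)$ time for prediction once a point has been embedded. Its accuracy guarantees, however, concern models that score every label. They do not bound what the shortlist loses.

**The Difficulty**: Finding the few linear classifiers that fire on a point is a nearest neighbor problem, which in general is believed to need nearly linear time (Rubinstein, 2018). Learning adds a circularity. A good shortlist seems to require trained classifiers, while fast training requires a good shortlist.

**The Role of the Likelihood**: SiameseXML models the probability that a label with unit classifier $\mathbf w$ is relevant to a unit embedding $\mathbf x$ as

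$$c\,e^{d(\mathbf x^\top\mathbf w-1)}=c\,e^{-d\|\mathbf x-\mathbf w\|^2/2}.\tag{1}$$

This choice appears there as an implementation detail, but it removes the difficulty. A function of the form (1) cannot fall faster than a Gaussian. If it is large at one point, it pays in loss for the data around that point. A hash function with Gaussian collision probability counts the same data. The crowding of the buckets that matter is therefore bounded through the loss of the best model, although the learner never sees that model.

**Contributions**: For a fixed encoder and a sequence fixed in advance, this paper gives

- **a)** a learner whose time per point is logarithmic in $L$ and whose squared loss competes with every 1-vs-all model of the form (1), at any temperature $d$ and in any dimension;
- **b)** an additive cost of $O(1/\alpha)$ per label, which is optimal in order and falls to $O(\epsilon_l/\alpha)$ when label $l$ has text with self-proximity parameter $\epsilon_l$;
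- **c)** extensions to every scale mixture of Gaussian kernels and, without text, to labels described by nonnegative mixtures of classifiers of bounded total weight;
- **d)** evidence that (1) lies at the boundary of tractability. The kernels $e^{-\|\mathbf x-\mathbf w\|^q}$ are covered for $q\le2$. For $q>2$ they defeat all data-independent bucketing schemes of polylogarithmic cost.

## 2. Related Works

**Log-time Classifiers**: Choromanska & Langford (2015) and Daumé et al. (2017) learn label trees online and bound their error under weak learning assumptions at the nodes. Wydmuch et al. (2018) bound the precision@$k$ regret of probabilistic label trees by the errors of the node classifiers. Hsu et al. (2009) reduce sparse multi-label prediction to $O(s\log L)$ regressions, each of which must represent a signed combination of all the labels. These guarantees require the induced subproblems to be solved accurately and quickly. The guarantee below compares directly with a 1-vs-all class. To my knowledge, it is the first to do so at logarithmic cost for the class (1).

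**Hashing for Kernels**: The closest algorithmic works are Charikar & Siminelakis (2017) and Charikar et al. (2020). The first matches collision probabilities to a kernel. The second uses the fact that a small kernel sum limits the number of points at each distance. Both ideas are used here. Those works estimate sums over known centers, and for the Gaussian kernel they inherit superpolylogarithmic overheads from hash families such as that of Andoni & Indyk (2006). Backurs et al. (2018) obtain polylogarithmic time for kernels with polynomial decay. In the present problem the centers are unknown, the data need not follow the model, and Gaussian decay must be handled in logarithmic time.

**Tools**: The hash function below combines binary codes from random cosines (Raginsky & Lazebnik, 2009), correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002; see also Daliri et al., 2024) and table lookup. Kindler et al. (2008) used correlated sampling for Euclidean rounding. The classifiers use random Fourier features (Rahimi & Recht, 2007) and the analysis of gradient descent by Cesa-Bianchi et al. (1996).

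**Negative Mining**: SiameseXML already shortlists labels whose text is near a point, and labels of nearby training points. CacheXML uses the same two sources. The main new step, Lemma 3, shows that a bounded amount of each suffices against every comparator in the class.

## 3. The CacheXML Framework

**Notation**: The encoder is fixed, and $\mathbf x_t,\mathbf z_l\in\mathbb R^D$ denote the embeddings of data point $t$ and of the text of label $l\in[L]$, where $L\ge2$. In round $t=1,\dots,N$ the learner sees $\mathbf x_t$, outputs $\hat{\mathbf y}_t\in\mathbb R^L$ as a list of nonzero entries, and then sees $\mathbf y_t\in\{0,1\}^L$. The sequence is arbitrary but does not depend on the learner's randomness. Write $|\mathbf y_t|$ for the number of relevant labels. For a parameter $s\ge1$, define

$$\hat{\mathcal L}=\sum_t\|\mathbf y_t-\hat{\mathbf y}_t\|^2,\qquad \mathcal L(f)=\sum_t\|\mathbf y_t-f(\mathbf x_t)\|^2,\qquad \Gamma=\sum_t\Big(s+\frac{|\mathbf y_t|^2}{s}\Big).$$

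Losses are summed over labels, not averaged. If $|\mathbf y_t|\le s$ for all $t$, then $\Gamma\le2sN$.

Time is counted in the real RAM. Elementary functions, rounding, standard random variates and operations on $O(\log L)$-bit words cost one unit. Dictionary operations take expected constant time.

**Probabilistic Model**: A kernel is *admissible* if

$$\kappa(\mathbf x,\mathbf w)=\psi(\|\mathbf x-\mathbf w\|),\qquad\psi(\rho)=\int e^{-a\rho^2}\,d\mu(a),$$

for a probability measure $\mu$ on $(0,\infty)$. Examples include the Gaussian, Laplace, Matérn and Cauchy kernels, and $e^{-\rho^q}$ for $0<q\le2$ (Schoenberg, 1938). The learner knows the kernel, in the sense that it can sample from $\mu$ and invert $\psi$.

A *mixture model* of mass $B\ge1$ is a map $f=(f_1,\dots,f_L)$ with

$$f_l(\mathbf x)=\int\kappa(\mathbf x,\mathbf w)\,d\nu_l(\mathbf w),$$

where $\nu_l$ is a nonnegative measure of total mass $B_l\le B$.

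A *1-vs-all model* is the case $f_l=c\,\kappa(\cdot,\mathbf w_l)$ with $c\in(0,1]$ and $B=1$. This includes (1). Its *self-proximity parameters* are

$$\epsilon_l=c-f_l(\mathbf z_l)\in[0,1].$$

For (1), these are the smallest values for which Postulate 2 of Dahiya et al. (2021) holds. They are not assumed to be small.

**Local Structure**: Fix an accuracy $\alpha\in(0,1/2]$ and set

$$\eta=\alpha/10,\qquad R=\sqrt{\ln(2B/\eta)},\qquad\Lambda=(2B/\eta)^6 .$$

Rescale space, and $\mu$ with it, so that $\psi(R)=e^{-R^2}=\eta/(2B)$. Call a point $\mathbf a$ *heavy* for label $l$ if $\nu_l$ gives mass at least $\eta/2$ to the closed ball of radius $R$ around $\mathbf a$.

**Lemma 1.** *For every mixture model of mass $B$ and every label $l$:*

1. *If $f_l(\mathbf a)\ge\eta$, then $\mathbf a$ is heavy.*
2. *A set of heavy points with pairwise distances greater than $2R$ has at most $2B_l/\eta$ elements.*
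3. *If $\mathbf a$ is heavy, then $e^{-4\|\mathbf x-\mathbf a\|^2}\le\Lambda f_l(\mathbf x)^2$ for every $\mathbf x$.*

Proofs of all statements follow the references.

**The 4 Modules**: Module I hashes a point into $M$ tables, with collision probability controlled by the left side of Lemma 1(3). Module II reads a shortlist from the point's buckets. Module III initializes one classifier per label. Module IV evaluates and updates the shortlisted classifiers. The shortlists do not depend on the classifiers, so no index is ever rebuilt.

## 4. Implementation Details

Throughout, $Q$ denotes a quantity of the form $(B/\alpha)^{C}$, where the absolute constant $C$ may change between occurrences.

**Module I** (*Hashing*): Set

$$n=\lceil256\ln L\rceil,\qquad g=\lceil\sqrt n\rceil,\qquad b=\Big\lfloor\frac{\ln L}{2\ln(4g+2)}\Big\rfloor,\qquad J=\lceil n/b\rceil .$$

There are absolute constants $L_0,C_0$ such that $b\ge1$ and $J\le C_0\ln\ln L$ for $L\ge L_0$. If $L<\max\{L_0,1/\eta\}$, skip Modules I and II and shortlist every label. Otherwise proceed as follows.

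1. Draw independent $\boldsymbol\gamma_i\sim\mathcal N(0,\frac{2048}{n}I)$ and uniform phases $\beta_i\in[0,2\pi)$ for $i\in[n]$. Let $\xi_i(\mathbf x)=\cos(\boldsymbol\gamma_i^\top\mathbf x+\beta_i)$. Round each coordinate to the nearest multiple of $1/g$ to obtain $\tilde\xi(\mathbf x)$.
2. Cut $\tilde\xi(\mathbf x)$ into $J$ blocks of length at most $b$. A block $\mathbf u$ defines a distribution $P_{\mathbf u}$ on sign vectors $\sigma$, with independent coordinates and $P_{\mathbf u}[\sigma_i=1]=\frac12+\frac{u_i}4$.
3. For each table $j\in[M]$ and each block position, draw independent unit exponentials $E_\sigma$. Map the block $\mathbf u$ to $\arg\min_\sigma E_\sigma/P_{\mathbf u}(\sigma)$. The hash $h_j(\mathbf x)$ concatenates the $J$ results.

The map in step 3 is precomputed for every possible block.

**Lemma 2.** *There is an explicit $M\le Q(\ln L)^{1/8}$ such that for all fixed $\mathbf x,\mathbf x'$:*

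1. *If $\|\mathbf x-\mathbf x'\|\le2R$, then with probability at least $1-2\eta$ some table $j$ has $h_j(\mathbf x)=h_j(\mathbf x')$.*
2. *For every $j$, $\;\mathbb P[h_j(\mathbf x)=h_j(\mathbf x')]\le2e^{-4\|\mathbf x-\mathbf x'\|^2}+2/L$.*

*Preprocessing takes $O((M\sqrt L+D)\log L)$ time. All $M$ hashes of a point are computed in $O(D\log L+MJ)$ time.*

**Module II** (*Shortlisting*): Set

$$W=\lceil4BM\Lambda/\eta^2\rceil,\qquad G=\lceil sM\Lambda/\eta^2\rceil .$$

Each bucket has a *cache*, which holds the label sets of the last $W$ rounds that fell into it.

If label text is used, each label $l$ is also placed at the start in the *text list* of bucket $h_j(\mathbf z_l)$, in every table $j$. Text lists with more than $(M+1)G$ labels are then deleted.

The shortlist $\mathcal S_t$ is the union of the caches and text lists of the $M$ buckets of $\mathbf x_t$. These caches are updated once $\mathbf y_t$ is seen. Each label set is read at most $W$ times per table, so

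$$\sum_t|\mathcal S_t|\le K\Gamma,\qquad K=MW+M(M+1)G/s.\tag2$$

When every label is shortlisted, (2) holds with $K=L$.

Given a model $f$, call $(t,l)$ a *confident positive* if $y_{tl}=1$ and $f_l(\mathbf x_t)\ge\eta$. Call it a *miss* if in addition $l\notin\mathcal S_t$.

**Lemma 3.** *The expected number of misses is at most $4\eta\mathcal L(f)+7\eta\Gamma+A$. For a mixture model of mass $B$ one can take $A=\frac2\eta\sum_lB_l$. For a 1-vs-all model, when label text is used, one can take $A=\frac4\eta\sum_l\epsilon_l$.*

**Module III** (*Transfer*): Let $m=\lceil KB^2/\eta\rceil$. Independently for $i\in[m]$, draw $a_i\sim\mu$ and $\boldsymbol\omega_i\sim\mathcal N(0,2a_iI)$. Define the unit vector

$$\phi(\mathbf x)=m^{-1/2}\big(\cos\boldsymbol\omega_i^\top\mathbf x,\ \sin\boldsymbol\omega_i^\top\mathbf x\big)_{i\in[m]} .$$

Initialize $\mathbf v_l=c\,\phi(\mathbf z_l)$ if label text is used, and $\mathbf v_l=\mathbf0$ otherwise.

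**Module IV** (*Extreme Classifiers*): For $l\notin\mathcal S_t$, predict $\hat y_{tl}=0$. For $l\in\mathcal S_t$, predict $\hat y_{tl}=\mathbf v_l^\top\phi(\mathbf x_t)$ and then update

$$\mathbf v_l\leftarrow\mathbf v_l+\eta\,(y_{tl}-\hat y_{tl})\,\phi(\mathbf x_t).$$

## 5. Regret and Generalization Bounds

**Theorem 4.** *Fix an admissible kernel, $\alpha\in(0,1/2]$ and $B,s\ge1$. CacheXML takes expected time at most $QLD\log L$ to set up, and at most $Q\log L\sum_t(D+s+|\mathbf y_t|)$ over all rounds. If $|\mathbf y_t|\le s$ for all $t$, every round takes expected time at most $Q(D+s)\log L$. The following bounds hold for every sequence fixed in advance.*

*(Part I) Without label text, for every mixture model $f$ of mass $B$,*

$$\mathbb E\,\hat{\mathcal L}\le(1+\alpha)\mathcal L(f)+\alpha\Gamma+\frac{20}\alpha\sum_l(B_l+B_l^2).$$

*(Part II) With label text, $B=1$ and a given $c$, for every 1-vs-all model $f_l=c\,\kappa(\cdot,\mathbf w_l)$,*

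$$\mathbb E\,\hat{\mathcal L}\le(1+\alpha)\mathcal L(f)+\alpha\Gamma+\frac{80}\alpha\sum_l\epsilon_l .$$

Neither loss bound involves the dimension, and neither the loss bounds nor the running time involve the temperature. Part II interpolates between Siamese models, where every $\epsilon_l$ is zero, and unrestricted 1-vs-all models. Text may be arbitrarily misleading for some labels, at a cost of $O(1/\alpha)$ for each such label.

**Definitions**: The *precision@$k$* of a predictor is the expected fraction of its $k$ highest scored labels that are relevant. The Bayes optimal value is attained by ranking labels by their conditional probabilities.

**Corollary 5.** *Let the examples be i.i.d. with $\mathbb P[y_l=1\mid\mathbf x]=f_l(\mathbf x)$ and $\mathbb E|\mathbf y|^2\le s^2$. Let $\pi_l=\mathbb P[y_l=1]$. In the settings of Parts I and II respectively, put*

$$\Delta=\sum_l\min\Big\{\pi_l,\frac{40B^2}{\alpha N}\Big\},\qquad\Delta=\frac{80}{\alpha N}\sum_l\epsilon_l .$$

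*Let $\hat f$ be the predictor held before a uniformly random round. Then $\mathbb E\|\hat f(\mathbf x)-f(\mathbf x)\|^2\le3\alpha s+\Delta$. The expected precision@$k$ of $\hat f$ is within*

$$\sqrt{2(3\alpha s+\Delta)/k}$$

*of Bayes optimal. A top-$k$ prediction takes expected time at most $Q(D+s+k)\log L$.*

The labels need not be conditionally independent. For fixed $\alpha$ and $B$, with $s\le D$ and $N\ge L$, training takes $O(ND\log L)$ time. This is the cost reported for SiameseXML, now with a bound on the accuracy lost.

## 6. Lower Bounds

**The Cost per Label**: The factor $1/\alpha$ in Theorem 4 is needed even with unlimited computation.

**Proposition 6.** *Take the likelihood (1) with $c=1/2$, let $s=1$, and let $\alpha$ be sufficiently small. Suppose a learner, with or without label text, guarantees*

$$\mathbb E\,\hat{\mathcal L}\le(1+\alpha)\mathcal L(f)+\alpha\Gamma+\beta L$$

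*for all $D$ and $d$, all sequences with $|\mathbf y_t|\le1$, and all 1-vs-all models. Then $\beta=\Omega(1/\alpha)$.*

**Lighter Tails**: A *data-independent bucketing scheme* is a finite family of pairs of sets $(U_i,V_i)$, possibly random, chosen independently of the classifiers and the query. It stores label $l$ in bucket $i$ when $\mathbf w_l\in U_i$. A query $\mathbf x$ scans bucket $i$ when $\mathbf x\in V_i$. The *cost* of the scheme is the largest of three expectations: buckets per label, buckets per query, and entries scanned per query. The next result applies the hypercontractive argument for hashing lower bounds (Motwani et al., 2007; Andoni et al., 2017).

**Proposition 7.** *Fix $q>2$ and consider the likelihood $\exp(-(d\|\mathbf x-\mathbf w\|^2)^{q/2})$. For each large $L$ there are a temperature $d$ and a random instance in dimension $\lceil\ln^2L\rceil$ with the following properties. With probability $1-o(1)$, one planted label has likelihood at least $1/e$ and all others have likelihood at most $L^{-2}$. Every data-independent bucketing scheme that scans the planted label with probability at least $1/2$ has cost $\exp(\Omega((\ln L)^{1-2/q}))$.*

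**Logistic Likelihoods**: The Orthogonal Vectors problem asks whether two sets of $L$ vectors in $\{0,1\}^r$ contain an orthogonal pair. The randomized Orthogonal Vectors conjecture states that for every $\delta>0$ there is a $C$ for which this cannot be decided in time $O(L^{2-\delta})$ when $r=C\log L$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Proposition 8.** *Assume this conjecture and let $\delta\in(0,1)$. Replace (1) by logistic functions of $\mathbf x^\top\mathbf w$ with arbitrary given slope and bias. No learner with set-up time $L^{2-\delta}\mathrm{poly}(D)$ and prediction time $L^{1-\delta}\mathrm{poly}(D)$ satisfies the bound of Part II. This holds even for $\alpha=1/20$, $s=N=1$ and $\mathbf w_l=\mathbf z_l$, where every $\epsilon_l$ is taken to be zero.*

Sparsity and perfect self-proximity are therefore not enough by themselves for log-time prediction.

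**Limitations**: The results do not cover training the encoder. They concern squared loss rather than negative log-likelihood, and the precision guarantee needs a well-specified model. The learned predictor is not itself of the form (1). The exponent in $Q$ is very large and has not been optimized.

# Supplementary Material

## A. Proof of Lemma 1

Mass outside the ball of radius $R$ around $\mathbf a$ contributes at most $B\psi(R)=\eta/2$ to $f_l(\mathbf a)$. Since $\kappa\le1$, part 1 follows.

In part 2 the balls of radius $R$ are disjoint, and each carries mass at least $\eta/2$.

For part 3, Jensen's inequality gives, for $\rho\ge R$,

$$\psi(\rho)=\int(e^{-aR^2})^{\rho^2/R^2}d\mu(a)\ge\psi(R)^{\rho^2/R^2}=e^{-\rho^2}.$$

Since $\psi$ is decreasing,

$$f_l(\mathbf x)\ge\frac\eta2\,\psi(\|\mathbf x-\mathbf a\|+R)\ge\frac\eta2\,e^{-2R^2}e^{-2\|\mathbf x-\mathbf a\|^2}.$$

Square this and use $(2/\eta)^2e^{4R^2}\le\Lambda$. ∎

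## B. Proof of Lemma 2

**One block.** Let $\mathbf u,\mathbf u'$ be blocks at distance $\delta$, and write $P=P_{\mathbf u}$ and $P'=P_{\mathbf u'}$. Let $\mathrm{TV}$ be their total variation distance and $\mathrm{BC}=\sum_\sigma\sqrt{P(\sigma)P'(\sigma)}$.

Write $\frac12+\frac{u_i}4=\sin^2\varphi_i$ with $\varphi_i\in[\pi/6,\pi/3]$, and define $\varphi_i'$ likewise. Then $\mathrm{BC}=\prod_i\cos(\varphi_i-\varphi_i')$. The derivative of $\sin^2$ on this interval lies in $[\sqrt3/2,1]$, so

$$(u_i-u_i')^2/16\le(\varphi_i-\varphi_i')^2\le(u_i-u_i')^2/12 .$$

Since $e^{-z^2}\le\cos z\le e^{-z^2/2}$ for $|z|\le1$, we get

$$e^{-\delta^2/12}\le\mathrm{BC}\le e^{-\delta^2/32}.$$

Cauchy–Schwarz then gives $\mathrm{TV}^2\le1-\mathrm{BC}^2\le\delta^2/6$.

The two outputs have laws $P$ and $P'$. They therefore agree with probability at most $\sum_\sigma\min(P,P')(\sigma)\le\mathrm{BC}$.

For a lower bound, both outputs equal $\sigma$ whenever

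$$\frac{E_\sigma}{\min(P,P')(\sigma)}<\frac{E_{\sigma'}}{\max(P,P')(\sigma')}\quad\text{for all }\sigma'\ne\sigma .$$

This event has probability at least $\min(P,P')(\sigma)/(1+\mathrm{TV})$. Summing over $\sigma$, the outputs agree with probability at least

$$\frac{1-\mathrm{TV}}{1+\mathrm{TV}}=\frac{1-\mathrm{TV}^2}{(1+\mathrm{TV})^2}\ge\mathrm{BC}^2e^{-2\mathrm{TV}}\ge e^{-\delta^2/6-\delta}.$$

**One table.** Condition on the map $\xi$, and let $\tilde\delta=\|\tilde\xi(\mathbf x)-\tilde\xi(\mathbf x')\|$. The blocks are hashed independently, and their distances sum to at most $\sqrt J\tilde\delta$. Hence

$$e^{-\tilde\delta^2/6-\sqrt J\tilde\delta}\le\mathbb P[h_j(\mathbf x)=h_j(\mathbf x')\mid\xi]\le e^{-\tilde\delta^2/32}.\tag3$$

Let $\delta_0=\|\xi(\mathbf x)-\xi(\mathbf x')\|$ and $\rho=\|\mathbf x-\mathbf x'\|$. Rounding moves each vector by at most $1/2$, so $|\tilde\delta-\delta_0|\le1$.

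**Part 2.** The variables $X_i=(\xi_i(\mathbf x)-\xi_i(\mathbf x'))^2\in[0,4]$ are independent, and

$$\mathbb EX_i=1-e^{-1024\rho^2/n}\ge\tfrac12\min\{1024\rho^2/n,\,1\}.$$

Use $\tilde\delta^2\ge\delta_0^2/2-1$ and $e^{-X_i/64}\le1-X_i/128$ in (3). The collision probability is at most

$$e^{1/32}\prod_i\mathbb Ee^{-X_i/64}\le2e^{-\min\{4\rho^2,\ n/256\}}\le2e^{-4\rho^2}+2/L .$$

**Part 1.** We have $\delta_0^2\le\sum_i(\boldsymbol\gamma_i^\top(\mathbf x-\mathbf x'))^2$, which is distributed as $2048\rho^2\chi_n^2/n$. Also $\mathbb P[\chi_n^2>2n]\le(2/e)^{n/2}\le1/L$. Since $\rho\le2R$ and $R\ge1$, we get $\tilde\delta\le129R$ outside an event of probability $1/L\le\eta$.

Given such a $\xi$, the tables collide independently, each with probability at least

$$p_0=\exp\big(-(129R)^2/6-129R\sqrt J\big).$$

Take $M=\lceil p_0^{-1}\ln(1/\eta)\rceil$. All tables then fail with conditional probability at most $\eta$.

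To bound $M$, note that

$$129R\sqrt J\le\frac J{8C_0}+2C_0(129R)^2 .$$

Since $J\le C_0\ln\ln L$ and $e^{R^2}=2B/\eta$, this gives $M\le Q(\ln L)^{1/8}$.

**Time.** Each of the $MJ$ lookup tables has at most $(2g+1)^b$ entries, and each entry takes $O(b2^b)$ time to compute. One lookup table thus costs $O(b(4g+2)^b)=O(b\sqrt L)$, and $Jb=O(\log L)$. For a new point, the $J$ block indices are computed once in $O(nD)$ time. Each hash then takes $J$ lookups and has $n=O(\log L)$ bits. ∎

## C. Proof of Lemma 3

There are no misses if every label is shortlisted, so assume Modules I and II are used. Write

$$Y=\sum_t|\mathbf y_t|,\qquad F_l=\sum_tf_l(\mathbf x_t)^2,\qquad F=\sum_lF_l .$$

We have $Y\le\Gamma/2$, $N\le\Gamma$ and $F\le2\mathcal L(f)+2Y$. Therefore

$$F+N\le2\mathcal L(f)+2\Gamma.\tag4$$

**Anchors.** For each label $l$, scan its confident positives in time order. Call one an *anchor* if its point is farther than $2R$ from all earlier anchors of $l$. Attach every other confident positive to an earlier anchor of $l$ within distance $2R$.

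This construction uses no randomness. By Lemma 1, the anchors of $l$ are heavy and there are at most $2B_l/\eta$ of them.

**Misses that are not anchors.** By Lemma 2(1), the expected number of attached positives that share no bucket with their anchor is at most $2\eta Y$.

To count the others, fix a label $l$, an anchor of $l$ at the point $\mathbf a$, and a table $j$. Let $\mathcal B$ be the set of all rounds $t$ with $h_j(\mathbf x_t)=h_j(\mathbf a)$.

Suppose $(t,l)$ is a miss attached to this anchor and $t\in\mathcal B$. The anchor is an earlier round of $\mathcal B$ that carries $l$, yet the cache does not contain $l$ at time $t$. So the $W$ rounds of $\mathcal B$ immediately before $t$ exist, and none of them carries $l$. These runs of $W$ rounds are disjoint for different misses, because each miss is itself a round of $\mathcal B$ that carries $l$. There are thus at most $|\mathcal B|/W$ such misses.

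By Lemma 2(2) and Lemma 1(3),

$$\mathbb E|\mathcal B|\le\sum_t\Big(2e^{-4\|\mathbf x_t-\mathbf a\|^2}+\frac2L\Big)\le2\Lambda F_l+\frac{2N}L .$$

Sum over tables, anchors and labels. The expected number of misses that are not anchors is at most

$$2\eta Y+\frac{2B}\eta\cdot\frac MW\,(2\Lambda F+2N)\le2\eta Y+\eta(F+N).\tag5$$

Counting every anchor as a miss, and using (4), proves the claim for mixture models.

**Anchors, when label text is used.** Let $f$ be a 1-vs-all model. If $c<\eta$, there are no confident positives, so assume $c\ge\eta$.

Every confident positive of $l$ has $\kappa(\mathbf x_t,\mathbf w_l)\ge\eta>\psi(R)$, and so lies within distance $R$ of $\mathbf w_l$. Each label therefore has at most one anchor.

Call $l$ *good* if $\epsilon_l\le c/2$ and *bad* otherwise. The number of bad labels satisfies

$$L_{\rm bad}\le\frac2c\sum_l\epsilon_l\le\frac2\eta\sum_l\epsilon_l .$$

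Their anchors contribute at most $L_{\rm bad}$ misses.

A good label has $\kappa(\mathbf z_l,\mathbf w_l)\ge1/2$, so $\|\mathbf z_l-\mathbf w_l\|\le R$. Hence $\mathbf z_l$ is heavy for $l$ and lies within $2R$ of the anchor of $l$. If this anchor $(t,l)$ is a miss, one of three events occurs.

*(i) No table has $h_j(\mathbf x_t)=h_j(\mathbf z_l)$.* By Lemma 2(1), this contributes at most $2\eta Y$ misses in expectation.

*(ii) Some bucket of $\mathbf x_t$ received the texts of more than $G$ good labels.* By Lemma 2(2) and Lemma 1(3), the expected number of good texts in each bucket of $\mathbf x_t$ is at most $2\Lambda\|f(\mathbf x_t)\|^2+2$. By Markov's inequality and a union bound, the event has probability

$$p_t\le2M\Lambda(\|f(\mathbf x_t)\|^2+1)/G .$$

Using $p_t^2\le p_t$, its expected contribution is at most

$$\sum_t|\mathbf y_t|\,p_t\le\sum_t\Big(\frac{\eta|\mathbf y_t|^2}s+\frac{s\,p_t}{4\eta}\Big)\le\eta\Gamma+\frac\eta2(F+N).$$

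*(iii) Label $l$ belongs to a deleted text list that had at most $G$ good labels.* Such a list had more than $MG$ bad labels. Each table has at most $L_{\rm bad}/(MG)$ such lists. Across all $M$ tables they contain at most $L_{\rm bad}$ good labels.

If none of the three events occurs, then $l$ is in an undeleted text list of a bucket of $\mathbf x_t$, and so $l\in\mathcal S_t$.

Adding these contributions to (5), the expected number of misses is at most

$$4\eta Y+\eta\Gamma+2\eta(F+N)+2L_{\rm bad}\le4\eta\mathcal L(f)+7\eta\Gamma+\frac4\eta\sum_l\epsilon_l .\qquad∎$$

## D. Proofs of Theorem 4 and Corollary 5

Split each loss into its terms with $l\in\mathcal S_t$ and its terms with $l\notin\mathcal S_t$. These parts carry the subscripts "on" and "off".

**Off the shortlist.** The learner's loss on such a pair is $y_{tl}$. If $y_{tl}=1$ and the pair is not a miss, then $f_l(\mathbf x_t)<\eta$, so $1\le(1-f_l(\mathbf x_t))^2+2\eta$. Lemma 3 and $2\eta Y\le\eta\Gamma$ give

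$$\mathbb E\,\hat{\mathcal L}_{\rm off}\le\mathbb E\,\mathcal L_{\rm off}(f)+4\eta\mathcal L(f)+8\eta\Gamma+A.\tag6$$

**On the shortlist.** Let $\mathbf v_l^*=\int\phi(\mathbf w)\,d\nu_l(\mathbf w)$. Then $\mathbf v_l^{*\top}\phi(\mathbf x)$ is the average of the $m$ independent variables

$$\int\cos\big(\boldsymbol\omega_i^\top(\mathbf x-\mathbf w)\big)\,d\nu_l(\mathbf w).$$

Each has mean $f_l(\mathbf x)$ and absolute value at most $B$. Therefore

$$\mathbb E\big(y_{tl}-\mathbf v_l^{*\top}\phi(\mathbf x_t)\big)^2\le(y_{tl}-f_l(\mathbf x_t))^2+B^2/m.\tag7$$

Consider one update. Let $e=y_{tl}-\hat y_{tl}$ and $e_*=y_{tl}-\mathbf v_l^{*\top}\phi(\mathbf x_t)$. Since $\|\phi(\mathbf x_t)\|=1$, the update decreases $\|\mathbf v_l-\mathbf v_l^*\|^2$ by

$$2\eta e(e-e_*)-\eta^2e^2\ge\eta\big((1-\eta)e^2-e_*^2\big).$$

Sum this over all updates. The shortlists are independent of $\phi$, so (7) applies conditionally on them. By (2), the terms $B^2/m$ total at most $\eta\Gamma$. Using $1/(1-\eta)\le1+2\eta$, we obtain

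$$\mathbb E\,\hat{\mathcal L}_{\rm on}\le(1+2\eta)\Big(\mathbb E\,\mathcal L_{\rm on}(f)+\eta\Gamma+\frac V\eta\Big),\qquad V=\sum_l\mathbb E\|\mathbf v_l^0-\mathbf v_l^*\|^2,\tag8$$

where $\mathbf v_l^0$ is the initial classifier.

**The loss bounds.** Adding (6) and (8) gives

$$\mathbb E\,\hat{\mathcal L}\le(1+6\eta)\mathcal L(f)+10\eta\Gamma+A+2V/\eta .$$

In Part I, $V\le\sum_lB_l^2$. In Part II,

$$V=\sum_l2c^2\big(1-\kappa(\mathbf z_l,\mathbf w_l)\big)=2c\sum_l\epsilon_l .$$

Substituting $\eta=\alpha/10$ and the two values of $A$ proves both parts.

**Time.** The parameters satisfy

$$M,\ W,\ G/s\le Q(\ln L)^{1/8},\qquad K,\ m\le Q(\ln L)^{3/8}.$$

A round costs $O(D\log L+MJ)$ for hashing, $O(mD)$ for the features, and $O(MW)$ for traversing the caches. It also costs $O(m)$ per label entry read and $O(|\mathbf y_t|)$ for recording the relevant labels, since caches can hold pointers to label sets.

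Over all rounds, at most $K\sum_t(s+|\mathbf y_t|)$ label entries are read. If every $|\mathbf y_t|\le s$, at most $Ks$ are read in each round. The set-up consists of building the lookup tables, hashing the texts and initializing $L$ classifiers. The stated bounds follow. When every label is shortlisted, $L\le Q$ and the bounds are immediate. ∎

**Proof of Corollary 5.** The prediction $\hat{\mathbf y}_t$ is conditionally independent of $\mathbf y_t$ given $\mathbf x_t$. Hence

$$\mathbb E[\hat{\mathcal L}-\mathcal L(f)]=N\,\mathbb E\|\hat f(\mathbf x)-f(\mathbf x)\|^2 .$$

Also $\mathbb E\mathcal L(f)\le sN$ and $\mathbb E\Gamma\le2sN$. Part II now gives the squared error bound with label text.

Without text, apply Part I to the model $f'$ obtained by replacing $f_l$ with zero whenever $\pi_l\le40B^2/(\alpha N)$. Each replacement raises the expected loss by at most $N\pi_l$, and $\mathbb E\mathcal L(f')\le sN$ still holds. Each remaining label contributes at most $40B^2/\alpha$ to the last term of Part I.

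For precision, let $T$ and $\hat T$ be top-$k$ sets of $f(\mathbf x)$ and $\hat f(\mathbf x)$. Then

$$\sum_{l\in T}f_l(\mathbf x)-\sum_{l\in\hat T}f_l(\mathbf x)\le\sum_{l\in T\triangle\hat T}|f_l(\mathbf x)-\hat f_l(\mathbf x)|\le\sqrt{2k}\,\|f(\mathbf x)-\hat f(\mathbf x)\| .$$

Divide by $k$ and apply Jensen's inequality.

Finally, the expected time to evaluate $\hat f$ on a fresh point is at most the expected average time per round. Selecting the top $k$ labels takes time linear in $k$ plus the shortlist size. ∎

## E. Proofs of the Lower Bounds

**Proof of Proposition 6.** Let $P$ be a large integer and $\gamma=P^{-1/2}$. Take orthonormal vectors $\mathbf e_l,\mathbf e_{li}$ for $l\in[L]$ and $i\in[P]$, and texts $\mathbf z_l=\mathbf e_l$. Choose $\vartheta$ with $d\sin^2\vartheta=1$.

There are $N=LP$ rounds, with points

$$\mathbf x_{li}=\cos\vartheta\,\mathbf e_l+\sin\vartheta\,\mathbf e_{li}.$$

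In round $(l,i)$, label $l$ is relevant independently with probability $p=1/(2e)$, and no other label is relevant. Every learner has expected loss at least $p(1-p)$ per round.

Let $\sigma_{li}=1$ if the label is relevant in that round and $\sigma_{li}=-1$ otherwise. In hindsight, choose the unit vectors

$$\mathbf w_l=\cos\vartheta\,\mathbf e_l+\gamma\sin\vartheta\sum_i\sigma_{li}\mathbf e_{li}.$$

Then $f_l(\mathbf x_{li})=p\,e^{\gamma\sigma_{li}}$, and $f_{l'}(\mathbf x_{li})\le e^{-d}$ for $l'\ne l$. The expected loss of $f$ per round is at most $u(\gamma)+Le^{-2d}$, where

$$u(\gamma)=p(1-pe^\gamma)^2+(1-p)p^2e^{-2\gamma}.$$

Here $u(0)=p(1-p)$ and $u'(0)=-4p^2(1-p)<0$. So for $P$ above an absolute constant and $d$ large enough, the expected loss of $f$ per round is at most $p(1-p)-c_1\gamma$, with an absolute $c_1>0$.

Since $\mathbb E\mathcal L(f)\le N$ and $\Gamma\le2N$, the assumed guarantee gives $c_1\gamma N\le3\alpha N+\beta L$. Taking $P=\lfloor(c_1/(6\alpha))^2\rfloor$ yields $\beta\ge3\alpha P=\Omega(1/\alpha)$. ∎

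**Proof of Proposition 7.** Let $d=(2\ln L)^{2/q}$. Draw the classifiers independently and uniformly from $\{\pm D^{-1/2}\}^D$. Obtain $\mathbf x$ from $\mathbf w_1$ by flipping each sign independently with probability $1/(8d)$.

By Chernoff bounds, with probability $1-o(1)$ we have $\|\mathbf x-\mathbf w_1\|^2\le1/d$ and $\|\mathbf x-\mathbf w_l\|^2\ge1$ for all $l>1$. This gives the stated likelihoods.

Let $u_i,v_i$ be the measures of $U_i,V_i$ under the uniform distribution on the cube. A scheme of cost $Z$ satisfies

$$\mathbb E\sum_iu_i\le Z,\qquad\mathbb E\sum_iv_i\le Z,\qquad\mathbb E\sum_iu_iv_i\le\frac Z{L-1}.$$

The signs of $\mathbf w_1$ and $\mathbf x$ have correlation $\tau=1-1/(4d)$. The two-function hypercontractive inequality (O'Donnell, 2014) states that

$$\mathbb P[\mathbf w_1\in U_i,\ \mathbf x\in V_i]\le(u_iv_i)^{1/(1+\tau)} .$$

Put $\theta=(1-\tau)/(1+\tau)\ge1/(8d)$. By a union bound and Hölder's inequality, label 1 is scanned with probability at most

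$$\mathbb E\sum_iu_i^{(1-\theta)/2}v_i^{(1-\theta)/2}(u_iv_i)^\theta\le Z(L-1)^{-\theta}.$$

Hence $Z\ge\frac12(L-1)^{1/(8d)}$, which is the claim. ∎

**Proof of Proposition 8.** Let $\mathcal U,\mathcal V\subseteq\{0,1\}^r$ be an instance of Orthogonal Vectors. For $\mathbf u\in\mathcal U$ and $\mathbf v\in\mathcal V$, form the unit vectors

$$\mathbf z_{\mathbf u}=r^{-1/2}\big(\mathbf u,\sqrt{r-|\mathbf u|},0\big),\qquad\mathbf x_{\mathbf v}=r^{-1/2}\big(-\mathbf v,0,\sqrt{r-|\mathbf v|}\big).$$

Their inner product is $0$ if $\mathbf u\perp\mathbf v$ and at most $-1/r$ otherwise. Use the logistic function centered at $-1/(2r)$ with slope $2r\ln(100L)$. It is within $1/(100L)$ of the indicator of orthogonality.

For each $j=1,\dots,\lceil\log_2L\rceil+1$, keep each element of $\mathcal U$ independently with probability $2^{-j}$, and set up the learner with the kept elements as labels. For every $\mathbf v\in\mathcal V$, obtain the first-round prediction on $\mathbf x_{\mathbf v}$ and undo any change of state. Test each label with a nonzero prediction for orthogonality to $\mathbf v$. This takes expected time $L^{2-\delta}\mathrm{poly}(r,\log L)$ and never reports a false pair.

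Suppose some $\mathbf v$ has $h\ge1$ orthogonal partners. For the $j$ with $1/(4h)<2^{-j}\le1/(2h)$, exactly one partner is kept with probability at least $1/8$. In that case, consider the one-round sequence with point $\mathbf x_{\mathbf v}$ in which this partner is the only relevant label. It has $\mathcal L(f)\le10^{-4}$ and $\Gamma=2$, so the bound of Part II gives $\mathbb E\hat{\mathcal L}<1/2$.

The partner therefore receives a nonzero prediction with probability at least $1/2$. A constant number of repetitions decides the instance, which contradicts the conjecture. ∎
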